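\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Conservation Law for Penalized Generative Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional generative adversarial networks with a group penalty on the input weights are used to select the predictors that affect a conditional distribution. The available theory describes a global minimax solution, which training is not known to reach. We study the training iterates themselves. For a first-layer update that is preconditioned gradient descent--ascent when the predictors are Gaussian, we prove a conservation law: a predictor is unimportant if and only if the sum of its squared weights in the generator and the discriminator is a constant of motion. When both networks are penalized, this sum decreases at every iteration for every unimportant predictor, and it is exactly zero after an explicit number of steps. The result holds for networks of any depth, from any admissible initialization, whether or not training converges, and for $\log p=o(n)$. It requires an estimate of the score of the predictor density, but no model for the response and no \L ojasiewicz or irrepresentable condition. We give three ways of obtaining exact recovery, one of which applies to every fixed sparse model. Right-censored responses are also covered.
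\end{abstract}

\section{Introduction}

A predictor can matter for a response without changing its mean. It may act on the spread, the tails, or the shape of the conditional distribution. A conditional generator describes the whole distribution and is therefore a natural tool for finding such predictors. \citet{wang} proposed to train a conditional Wasserstein generative adversarial network (WGAN) with a group Lasso penalty on the first layer of the generator. In their simulations the method identifies 30 important predictors among 1,000, including in models where several regression networks fail.

Theory for selection with deep networks mostly concerns idealized estimators. \citet{feng}, \citet{dinh} and \citet{wu} studied penalized or constrained regression networks, and \citet{sun} studied Bayesian networks. \citet{du25} avoided network training by using a second-order Stein formula. For the WGAN, \citet{wang} analyzed the thresholded global minimax solution. They assume $p=o(\log^c n)$ with $c<1$, a \L ojasiewicz inequality, and a signal condition on the conditional mean.

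The gap between such an estimator and a computed one is especially wide for adversarial training. The game is neither convex nor concave, and the iterates can cycle even in very small examples \citep{mescheder,delgadino}. Existing results on the removal of irrelevant inputs during training concern a single learner that minimizes a loss. \citet{jordan} treated kernel feature selection with independent noise variables, and \citet{mousavi} treated two-layer regression networks with Gaussian inputs and sufficiently strong weight decay. We know of no selection guarantee for the iterates of a deep adversarial network.

In this study we show that selection does not require the game to be solved. The contributions are as follows. First, we find a quantity for each predictor that is conserved by training exactly when the predictor is unimportant (Theorem \ref{t1}). The two networks can pass weight on such a predictor back and forth, but they cannot create any. Second, we show that penalization removes this weight in finitely many steps, for a discrete stochastic algorithm that reuses a finite sample (Theorem \ref{t2}). The later layers may be updated by an arbitrary rule, the networks may be misspecified, and $\log p$ may be $o(n)$. The predictors need not satisfy the irrepresentable condition that the Lasso requires even in linear regression \citep{zhao}. Third, we prove exact recovery for every late iterate that fits the distribution (Corollary \ref{c1}), for a single run under an average-derivative condition (Theorem \ref{t3}), and for every fixed sparse model when restarts are allowed (Theorem \ref{t4}).

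Several ingredients have earlier sources. Norms are conserved in bilinear games \citep{mescheder,balduzzi}. Deep networks have conservation laws that come from symmetries of the architecture and hold for all data \citep{du18,marcotte}. The law found here comes instead from conditional independence, which is why it can identify variables. Integration by parts against the predictor density is used in \citet{stoker} and \citet{janzamin}. Placing the assumptions on the predictors rather than on the response is the model-X approach of \citet{candes}. Our guarantees are for the first-layer update of Section \ref{s2}, which differs from the RMSProp update of \citet{wang}. We do not prove that training converges or that the generator fits.

\section{Methods}\label{s2}

We observe $n$ independent copies of $(X,Y)\in\bbR^p\times\bbR^q$, with $p\ge2$. The sample is divided into $\mathcal A_1$ and $\mathcal A_2$, of sizes $n_1$ and $n_2$. Let $\pi$ be the density of $X$, and let $\xi=-\nabla\log\pi$ be its score, with coordinates $\xi_j$. We write $X^{[j]}$ for the $j$-th predictor, $|\cdot|$ for the Euclidean norm, $W_j$ for the $j$-th column of a matrix $W$, and $\|W\|_{2,1}=\sum_j|W_j|$.

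\subsection{Doubly penalized WGAN}

\noindent{\bf Stage 1} The predictors in $\mathcal A_1$ are used to construct an estimate $\hat\xi$ of the score. This stage is skipped if $\pi$ is known. Any estimator can be used. One choice is score matching \citep{hyvarinen} over a dictionary $\chi_1,\ldots,\chi_m$:
\begin{equation}\label{sm}
\hat\xi_j\in\arg\min\Big\{\frac1{n_1}\sum_{i\in\mathcal A_1}\big[\varphi(x_i)^2-2\partial_j\varphi(x_i)\big]:\ \varphi=\sum_{l=1}^m\beta_l\chi_l,\ \|\beta\|_1\le R\Big\}.
\end{equation}

\noindent{\bf Stage 2} The two networks are trained on $\mathcal A_2$. They read the predictors through
\[
u=Wx+z,\qquad v=Vx+z',
\]
where $W,V\in\bbR^{r\times p}$ and $z,z'$ are independent $N(0,I_r)$ vectors. The generator is $g_\theta(u)$ and the discriminator is $f_\phi(v,y)$. Here $g_\theta$ and $f_\phi$ are networks of any depth, with parameters $\vartheta=(\theta,\phi)\in\Theta\subset\bbR^d$.

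This is the usual form of a generator. A first layer $Ax+Uz$ with invertible $U$ equals $Uu$ for $W=U^{-1}A$, and $A_j=0$ if and only if $W_j=0$. We count $U$ as part of $\theta$. The discriminator has been given a noise input of the same kind. Put
\[
F(u,v)=f_\phi(v,g_\theta(u)),\qquad H(u,v,y)=F(u,v)-f_\phi(v,y),
\]
so that $\bbE H$ is the WGAN objective. On a minibatch of size $n_b$, the first-layer update directions are
\begin{equation}\label{dir}
G^W=\frac1{n_b}\sum_i\nabla_uH_i\,\{\hat\xi(x_i)-W^\top z_i\}^\top,\qquad
G^V=\frac1{n_b}\sum_i\nabla_vH_i\,\{\hat\xi(x_i)-V^\top z'_i\}^\top,
\end{equation}
where the gradients are evaluated at $(u_i,v_i,y_i)$. This is back-propagation with the input $x_i$ replaced by the vector in braces. The generator descends along $G^W$ and the discriminator ascends along $G^V$. Both then apply the proximal map of the group Lasso penalty.

\medskip
\noindent\underline{Rationale} Suppose that $X\sim N(0,\Sigma)$, so that $\xi(x)=\Sigma^{-1}x$. Regard $\mathcal L=\bbE H$ as a function of the usual weights $(A,U)$. Precondition its gradient by the noise covariance on the left and by the inverse input covariance on the right, in the manner of natural gradient methods \citep{amari,martens}:
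\[
\dot A=-UU^\top(\nabla_A\mathcal L)\Sigma^{-1},\qquad \dot U=-UU^\top\nabla_U\mathcal L .
\]
The chain rule gives $U^\top\nabla_A\mathcal L=\bbE[\nabla_uH\,X^\top]$ and $U^\top\nabla_U\mathcal L=\bbE[\nabla_uH\,z^\top]$. Hence
\[
\dot W=U^{-1}(\dot A-\dot UW)=-\bbE\big[\nabla_uH\,\{\xi(X)-W^\top z\}^\top\big].
\]
The same calculation applies to the discriminator. For Gaussian predictors, (\ref{dir}) is therefore the motion induced by preconditioned gradient descent--ascent on the WGAN objective.

For a general density, $\xi(x)-W^\top z$ is the score of $X$ given $u$. In the Gaussian case it is independent of $u$, as in data fission \citep{leiner}. Outside that case, (\ref{dir}) need not be a preconditioned gradient, but all the results below still hold.

\subsection{Implementation}

Let $\mathcal S_a(w)=(1-a/|w|)_+w$, with $\mathcal S_a(0)=0$. A \emph{state} is a triple $(W,V,\vartheta)$ with $\|W\|_{2,1}\le R$, $\|V\|_{2,1}\le R$ and $\vartheta\in\Theta$. The joint weight of predictor $j$ is
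\[
e_j=\big(|W_j|^2+|V_j|^2\big)^{1/2}.
\]
Its square is the Fisher information about $x^{[j]}$ contained in $(u,v)$.

\begin{algorithm}[h]
\caption{Doubly penalized WGAN}\label{alg}
\begin{algorithmic}[1]
\Require Penalties $\lambda_g,\lambda_f$; step size $\eta$; minibatch size $n_b\le n_2$; any initial state.
\For{$t=0,\ldots,N-1$}
\State Draw $n_b$ distinct observations uniformly from $\mathcal A_2$, draw fresh noise, and compute (\ref{dir}).
\State For all $j$, set $W_j\gets\mathcal S_{\eta\lambda_g}(W_j-\eta G^W_j)$ and $V_j\gets\mathcal S_{\eta\lambda_f}(V_j+\eta G^V_j)$.
\State \emph{Flag} predictor $j$ if line 3 increased $e_j$.
\State If $\|W\|_{2,1}>R$, multiply $W$ by $R/\|W\|_{2,1}$. Rescale $V$ in the same way.
\State Update $\vartheta$ within $\Theta$ by any rule, for example RMSProp with clipping.
\EndFor
\end{algorithmic}
\end{algorithm}

The rule in line 6 may use the whole sample and the whole history, but not future noise. A superscript $t$ denotes the value after $t$ iterations. The predictors used by the generator, and those used by either network, are
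\[
\hat S_t=\{j:W_j^t\ne0\},\qquad \hat A_t=\{j:e_j^t\ne0\}.
\]

\section{Statistical Properties}

The conditions and all proofs are given in the Appendix. In the conditions, $R$ bounds the width $r$ and the tails of the predictors, $K$ and $\Lambda$ are Lipschitz constants of the networks in their inputs and parameters, and $\delta$ is the error of $\hat\xi$.

\subsection{Definition of importance}

We use the distributional notion of \citet{wang}.

\begin{definition}
Predictor $j$ is unimportant if $Y$ and $X^{[j]}$ are independent given the other predictors. Otherwise it is important. The set of important predictors is $S$, and $p_s=|S|$.
\end{definition}

Because $\pi$ is positive, a function that is almost everywhere free of each coordinate outside $S$ is almost everywhere free of all of them together. The law of $Y$ given $X$ therefore depends only on the subvector $X^S$.

\subsection{Connection between importance and conservation}

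Let $\Gamma^W$ and $\Gamma^V$ be the population versions of (\ref{dir}), computed with the true score. Define
\begin{equation}\label{D}
D_j=\bbE\big[\nabla_vf_\phi(v,Y)\,\{\xi_j(X)-V_j^\top z'\}\big].
\end{equation}

\begin{theorem}[Conservation law]\label{t1}
Suppose that Conditions \ref{C1} and \ref{C2} hold. At every state there is an $r\times r$ matrix $B$, of operator norm at most $K$, such that
\begin{equation}\label{skew}
\Gamma_j^W=BV_j,\qquad \Gamma_j^V=B^\top W_j-D_j,\qquad j=1,\ldots,p.
\end{equation}
Along any path of states with $\dot W=-\Gamma^W$ and $\dot V=\Gamma^V$, however $\vartheta$ moves,
\[
\frac{d}{dt}\big(|W_j|^2+|V_j|^2\big)=-2V_j^\top D_j .
\]
\begin{itemize}
\item[(i)] If $j\notin S$, then $D_j=0$ at every state, and $e_j$ is conserved.
\item[(ii)] If $j\in S$ and Condition \ref{C4} holds, then $V_j^\top D_j<0$ at some state in which all columns of $V$ outside $S$ vanish.
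\end{itemize}
\end{theorem}

The matrix $B$ depends on all layers of both networks and may vary erratically during training. Whatever its value, it only rotates the vector $(W_j,V_j)$. The length of that vector is changed by $D_j$ alone.

\subsection{Rate of elimination of the unimportant predictors}

For $\alpha\in(0,1/2]$ and a sufficiently large universal constant $c$, put
\begin{equation}\label{eps}
\epsilon=(KR)^c\left\{\delta+\sqrt{\frac{\log(pN/\alpha)+d\log(n_b\Lambda)}{n_b}}\right\}.
\end{equation}

\begin{theorem}\label{t2}
Suppose that Conditions \ref{C1}--\ref{C3} hold and that $\epsilon\le1$. Given $\mathcal A_1$, the following statements hold with probability at least $1-\alpha$.
\begin{itemize}
\item[(i)] Let $\lambda_g=\lambda_f=\lambda\ge4\epsilon$ and $\eta\le\lambda/(4K^2R)$. Then
\[
e_k^{t+1}\le\big(e_k^t-\eta\lambda/2\big)_+\qquad\text{for all }k\notin S\text{ and }t<N .
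\]
No unimportant predictor is ever flagged, and
\[
\hat S_t\subseteq\hat A_t\subseteq S\qquad\text{for all }t_0\le t\le N,\quad t_0=\lceil4R/(\eta\lambda)\rceil .
\]
\item[(ii)] Let $\lambda_g=\lambda>0$, $\lambda_f=0$ and $\eta\le\epsilon/(K^2R)$. Then
\[
\max_{k\notin S}\frac1N\sum_{t=1}^N|W_k^t|\le\frac{R^2}{\eta\lambda N}+\frac{5R\epsilon}{\lambda}.
\]
\end{itemize}
\end{theorem}

Part (i) gives exact zeros, so no selection threshold has to be chosen. With the largest permitted step size, $t_0\le n_b$. Part (ii) covers a penalty on the generator alone, as used by \citet{wang}. Neither part assumes that $S$ is small or that the generator can represent the truth. The next result controls $\delta$.

\begin{proposition}\label{p1}
Suppose that Conditions \ref{C1} and \ref{C5} hold and that $\log(mp/\alpha)\le n_1$. With probability at least $1-\alpha$, the estimator (\ref{sm}) satisfies Condition \ref{C3}, with $R^2$ in place of $R$ and
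\[
\delta\le R^c\{\log(mp/\alpha)/n_1\}^{1/4}.
\]
\end{proposition}

Fix the networks and $R$, take $n_b=n_2\asymp n_1$, and let $m$ and $N$ be polynomial in $(n,p)$. Then $\epsilon\to0$ whenever $\log p=o(n)$, and $\lambda$ may tend to zero. A sample size of order $\log p$ is necessary for support recovery even in linear regression \citep{wainwright}.

\subsection{Exact selection}

After iteration $t_0$, the generator can err only by omitting an important predictor. Such an omission forces a lack of fit. Let $P_t$ be the joint law of $X$ and the output of the generator at iteration $t$, and let $\mathcal W_1$ be the 1-Wasserstein distance.

\begin{corollary}\label{c1}
There is $\gamma_0>0$, determined by the law of $(X^S,Y)$, with the following property. On the event of Theorem \ref{t2}(i), every iterate with $t_0\le t\le N$ and $\mathcal W_1(P_t,P_{X,Y})<\gamma_0$ satisfies $\hat S_t=S$.
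\end{corollary}

The next two theorems make no assumption on the fit. For the first, give the discriminator a projection term of the kind used by \citet{miyato}:
\begin{equation}\label{proj}
f_\phi(v,y)=\operatorname{clip}(v_{(0)},-\tau,\tau)^\top\psi(y)+\tilde f_\phi(v_{(1)},y),\qquad v=(v_{(0)},v_{(1)}).
\end{equation}
Here $\psi$ is a fixed Lipschitz feature map with $|\psi|\le1$, and clipping is coordinatewise. Put $\gamma=\min_{j\in S}|\bbE[\psi(Y)\xi_j(X)]|$.

\begin{theorem}\label{t3}
Suppose that the assumptions of Theorem \ref{t2}(i) hold, that the discriminator has the form (\ref{proj}), and that $\gamma\ge\max(8\lambda,16R^3/\tau)$. With probability at least $1-\alpha$,
\[
\hat A_t\cup\hat A_{t+1}=S\qquad\text{for all }t_0\le t<N .
\]
On the same event, over any $L\ge8R/(\eta\gamma)$ consecutive iterations in which $V$ is not rescaled, the average of $|W_j^t|$ is at least $\gamma/(4K)$ for every $j\in S$.
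\end{theorem}

Thus the selected set settles although the weights may not. The generator itself uses every important predictor unless the discriminator reaches its norm constraint, an event that can be observed.

In smooth models, $\bbE[\psi(Y)\xi_j(X)]$ is the average of $\partial_j\bbE[\psi(Y)\mid X]$. For a suitable $\psi$ it is nonzero in pure scale models such as $Y=\exp(X^{[1]})\varepsilon$. It can vanish for symmetric effects and pure interactions, which we handle by restarting.

A \emph{random start} is drawn as follows. Include each predictor in a set $J$ independently with probability $1/p$. Draw $V$ uniformly among the matrices supported on $J$ with $\|V\|_{2,1}\le R$. Draw $\vartheta$ from a fixed law with full support on $\Theta$, and choose any admissible $W$. Let $\ell$ be the least integer such that each $j\in S$ has a state as in Theorem \ref{t1}(ii) in which $V$ has at most $\ell$ nonzero columns. Then $\ell\le p_s$.

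\begin{theorem}\label{t4}
Fix the networks, $R$, and the law of $(X^S,Y)$. Let $p$ and the law of the other predictors vary with $n$, subject to Conditions \ref{C1}--\ref{C4}. Run Algorithm \ref{alg} from $N_0$ independent random starts, for at least one iteration each and $N$ iterations in total, with the tuning of Theorem \ref{t2}(i). If $\alpha\to0$, $\lambda\to0$ and $N_0/p^\ell\to\infty$, then
\[
\Pr(\text{the set of flagged predictors equals }S)\to1 .
\]
\end{theorem}

These requirements can be met whenever $\delta\to0$ and $\log p=o(n_2)$. No smoothness or signal condition is placed on the fixed law of $Y$ given $X^S$. A running time whose exponent depends on the model is to be expected. The theorem includes $Y=\prod_{j\in S}\operatorname{sign}X^{[j]}$ with independent symmetric predictors, for which statistical query algorithms have complexity $p^{\Omega(p_s)}$ \citep{blum,joshi}.

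\begin{remark}
By Theorem \ref{t2}, flagging is a valid test of conditional independence for every law of $Y$ given $X$. A test that is also valid for every predictor density cannot have power beyond its level \citep{shah}, so some information about $\pi$ is unavoidable. Our assumption of a smooth density does exclude discrete predictors.
\end{remark}

\section{Accommodating survival data}

Let $T$ and $C$ be event and censoring times that are independent given $X$. Following \citet{zhou}, we let the generator produce the observed pair $Y=(\min(T,C),\one\{T\le C\})$. The preceding results apply to this response, and no censoring weights are estimated. Let $S_T$ and $S_C$ be the important sets for $T$ and $C$.

\begin{proposition}\label{p2}
Under Condition \ref{C1}, $S\subseteq S_T\cup S_C$. If $\Pr(C\ge t\mid X)>0$ almost surely for every $t$, then also $S_T\subseteq S$.
\end{proposition}

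When $S_C\subseteq S_T$, Theorem \ref{t2} therefore removes every predictor that is unimportant for $T$. This includes independent censoring. It also includes the predictor-dependent censoring in models M5 and M6 of \citet{wang}, which lies outside the independence condition of their theory. Under the positivity assumption in the proposition, $S_C\subseteq S_T$ gives $S=S_T$.

\begin{thebibliography}{99}\small
\bibitem[Amari(1998)]{amari} Amari, S. (1998). Natural gradient works efficiently in learning. \emph{Neural Computation}, 10:251--276.
\bibitem[Balduzzi et~al.(2018)]{balduzzi} Balduzzi, D., Racani\`ere, S., Martens, J., Foerster, J., Tuyls, K., and Graepel, T. (2018). The mechanics of $n$-player differentiable games. \emph{ICML}.
\bibitem[Blum et~al.(1994)]{blum} Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}.
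\bibitem[Cand\`es et~al.(2018)]{candes} Cand\`es, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society B}, 80:551--577.
\bibitem[Delgadino et~al.(2024)]{delgadino} Delgadino, M.~G., Suassuna, B.~B., and Cabrera, R. (2024). GAN: Dynamics. arXiv:2405.18673.
\bibitem[Dinh and Ho(2020)]{dinh} Dinh, V. and Ho, L.~S.~T. (2020). Consistent feature selection for analytic deep neural networks. \emph{NeurIPS}.
\bibitem[Du et~al.(2025)]{du25} Du, J., Li, Z., Gu, Z., and Feng, L. (2025). A nonparametric statistics approach to feature selection in deep neural networks with theoretical guarantees. arXiv:2512.13565.
\bibitem[Du et~al.(2018)]{du18} Du, S.~S., Hu, W., and Lee, J.~D. (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}.
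\bibitem[Feng and Simon(2017)]{feng} Feng, J. and Simon, N. (2017). Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592.
\bibitem[Hyv\"arinen(2005)]{hyvarinen} Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6:695--709.
\bibitem[Janzamin et~al.(2014)]{janzamin} Janzamin, M., Sedghi, H., and Anandkumar, A. (2014). Score function features for discriminative learning: matrix and tensor framework. arXiv:1412.2863.
\bibitem[Jordan et~al.(2021)]{jordan} Jordan, M.~I., Liu, K., and Ruan, F. (2021). On the self-penalization phenomenon in feature selection. arXiv:2110.05852.
\bibitem[Joshi et~al.(2024)]{joshi} Joshi, N., Misiakiewicz, T., and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. \emph{NeurIPS}.
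\bibitem[Leiner et~al.(2025)]{leiner} Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{Journal of the American Statistical Association}, 120.
\bibitem[Marcotte et~al.(2023)]{marcotte} Marcotte, S., Gribonval, R., and Peyr\'e, G. (2023). Abide by the law and follow the flow: conservation laws for gradient flows. \emph{NeurIPS}.
\bibitem[Martens and Grosse(2015)]{martens} Martens, J. and Grosse, R. (2015). Optimizing neural networks with Kronecker-factored approximate curvature. \emph{ICML}.
\bibitem[Maurer(2016)]{maurer} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}.
\bibitem[Mescheder et~al.(2018)]{mescheder} Mescheder, L., Geiger, A., and Nowozin, S. (2018). Which training methods for GANs do actually converge? \emph{ICML}.
\bibitem[Miyato and Koyama(2018)]{miyato} Miyato, T. and Koyama, M. (2018). cGANs with projection discriminator. \emph{ICLR}.
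\bibitem[Mousavi-Hosseini et~al.(2023)]{mousavi} Mousavi-Hosseini, A., Park, S., Girotti, M., Mitliagkas, I., and Erdogdu, M.~A. (2023). Neural networks efficiently learn low-dimensional representations with SGD. \emph{ICLR}.
\bibitem[Shah and Peters(2020)]{shah} Shah, R.~D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{The Annals of Statistics}, 48:1514--1538.
\bibitem[Stoker(1986)]{stoker} Stoker, T.~M. (1986). Consistent estimation of scaled coefficients. \emph{Econometrica}, 54:1461--1481.
\bibitem[Sun et~al.(2022)]{sun} Sun, Y., Song, Q., and Liang, F. (2022). Consistent sparse deep learning: theory and computation. \emph{Journal of the American Statistical Association}, 117:1981--1995.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wainwright(2009)]{wainwright} Wainwright, M.~J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Transactions on Information Theory}, 55:5728--5741.
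\bibitem[Wang et~al.(2024)]{wang} Wang, T., Huang, J., and Ma, S. (2024). Penalized generative variable selection. arXiv:2402.16661.
\bibitem[Wu and Li(2024)]{wu} Wu, D. and Li, X. (2024). Sparse deep neural networks for nonparametric estimation in high-dimensional sparse regression. arXiv:2406.18137.
\bibitem[Zhao and Yu(2006)]{zhao} Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{Journal of Machine Learning Research}, 7:2541--2563.
\bibitem[Zhou et~al.(2022)]{zhou} Zhou, X., Su, W., Liu, C., Jiao, Y., Zhao, X., and Huang, J. (2022). Deep generative survival analysis: nonparametric estimation of conditional survival function. arXiv:2205.09633.
\end{thebibliography}

\setcounter{subsection}{0}
\renewcommand\thesubsection{A.\arabic{subsection}}
\section*{Appendix}

\subsection{Conditions}

Let $R,K,\Lambda\ge2$, and let $\|Z\|_{\psi_2}=\inf\{t>0:\bbE\exp(Z^2/t^2)\le2\}$.

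\begin{condition}\label{C1}
The density $\pi$ is positive and continuously differentiable on $\bbR^p$, and $\bbE|\xi_j(X)|<\infty$ for all $j$.
\end{condition}

\begin{condition}\label{C2}
The width satisfies $r\le R$, and $\Theta$ is a compact subset of $[-\Lambda,\Lambda]^d$. For $y$ in the support of $Y$, each of the functions $h_\vartheta(u,v)=F(u,v)$ and $h_\vartheta(u,v)=f_\phi(v,y)$ is $K$-Lipschitz in $w=(u,v)$ and satisfies
\[
|h_\vartheta(w)-h_{\vartheta'}(w)|\le\Lambda\|\vartheta-\vartheta'\|_\infty(1+|w|).
\]
\end{condition}

\begin{condition}\label{C3}
Given $\mathcal A_1$, for all $j$ we have $\|X^{[j]}\|_{\psi_2}\le R$, $\|\hat\xi_j(X)\|_{\psi_2}\le R$ and $\bbE|\hat\xi_j(X)-\xi_j(X)|\le\delta$.
\end{condition}

\begin{condition}\label{C4}
For all $a_0,b\in\bbR$ and $a\in\bbR^q$, the discriminator class contains a positive multiple and a negative multiple of $(v,y)\mapsto(a_0v^{[1]}+a^\top y+b)_+$.
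\end{condition}

\begin{condition}\label{C5}
The functions $\chi_l$ are continuously differentiable. For all $j$ and $l$, the quantities $\sup|\partial_j\chi_l|$, $\|\chi_l(X)\|_{\psi_2}$ and $\|X^{[j]}\|_{\psi_2}$ are at most $R$. Each $\xi_j$ equals $\sum_l\beta_{jl}\chi_l$ with $\sum_l|\beta_{jl}|\le R$.
\end{condition}

Condition \ref{C2} holds for ReLU networks with bounded weights, with or without the term in (\ref{proj}), when $Y$ is bounded. An unbounded response can first be passed through the arctangent, which does not change $S$. Condition \ref{C4} holds, by positive homogeneity, for ReLU discriminators of any depth whose weights range over a cube centered at zero.

Condition \ref{C5} is used only for Proposition \ref{p1}. It covers centered Gaussian predictors with bounded variances whose precision matrix has bounded absolute row sums. It also covers non-Gaussian graphical models such as $\pi(x)\propto\exp(-|x|^2/2+\sum_{j<k}b_{jk}\tanh x^{[j]}\tanh x^{[k]})$, where the symmetric matrix $(b_{jk})$ has bounded absolute row sums.

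\subsection{Additional Supporting Lemmas}

We write $a\precsim b$ if $a\le(KR)^{c'}b$ for a universal constant $c'$. For a function $h$ of $w=(u,v)\in\bbR^{2r}$, and possibly of $y$, put $\bar h(w,y)=\bbE h(w+\zeta,y)$, where $\zeta=(z,z')\sim N(0,I_{2r})$. Gradients of Lipschitz functions exist almost everywhere, which suffices because $\zeta$ has a density.

\begin{lemma}\label{l1}
If $h$ is $K$-Lipschitz in $w$, then $\bar h$ is smooth in $w$, with
\[
\nabla\bar h(w)=\bbE\nabla h(w+\zeta),\qquad \nabla^2\bar h(w)=\bbE[\nabla h(w+\zeta)\zeta^\top].
\]
Its partial derivatives of orders one, two and three are bounded by $2K$. If $|h-h'|\le\rho(1+|w|)$, then the partial derivatives of orders one and two of $\bar h-\bar h'$ are $\precsim\rho(1+|w|)$ in absolute value.
\end{lemma}

\begin{proof}
One derivative of the convolution can be placed on $h$. One or two derivatives placed on the Gaussian density produce the factor $\zeta_a$ or $\zeta_a\zeta_b-\one\{a=b\}$. These factors have second moments at most two, which gives the formulas and the bounds. For the last statement, place all derivatives on the density and use the Cauchy--Schwarz inequality with $\bbE|\zeta|^2\le2R$.
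\end{proof}

\begin{lemma}\label{l2}
Suppose that Condition \ref{C1} holds. Let $\varphi$ be measurable and continuously differentiable in $x^{[j]}$, with $\varphi$, $\partial_j\varphi$ and $\xi_j\varphi$ integrable under $\pi$. Then $\bbE[\xi_j(X)\varphi(X)]=\bbE\partial_j\varphi(X)$.
\end{lemma}

\begin{proof}
On almost every line parallel to the $j$-th axis, both $\pi\varphi$ and its derivative $\pi(\partial_j\varphi-\xi_j\varphi)$ are integrable. On such a line $\pi\varphi$ tends to zero at both ends, so the derivative integrates to zero. Now apply Fubini's theorem.
\end{proof}

\begin{lemma}\label{l3}
Suppose that Conditions \ref{C1}--\ref{C3} hold and that $\epsilon\le1$. Let the state at each of $N$ iterations be any measurable function of the data and of the randomness drawn before that iteration. Given $\mathcal A_1$, with probability at least $1-\alpha$,
\[
\big|(G_j^W-\Gamma_j^W,\ G_j^V-\Gamma_j^V)\big|\le\epsilon
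\]
for all $j$ and all $N$ iterations, where $\Gamma^W$ and $\Gamma^V$ are evaluated at the current state.
\end{lemma}

\begin{proof}
Put $\kappa=\log(pN/\alpha)$, so that $1\le\kappa\le n_b$. The minibatch indices are independent of the data. Each minibatch, considered alone, is therefore an independent sample of size $n_b$ from the population law $P$. Let $P_b$ be its empirical measure. We use Hoeffding's inequality for sub-Gaussian variables and Bernstein's inequality for sub-exponential variables \citep[Chapter 2]{vershynin}. The proof has four steps.

\emph{Step 1. Empirical moments.} By Bernstein's inequality and a union bound, with probability at least $1-\alpha/3$,
\begin{equation}\label{mom}
P_b(x^{[j]})^2+P_b\hat\xi_j^2\precsim1\qquad\text{for all }j\text{ and all minibatches.}
\end{equation}

\emph{Step 2. Averaging over the noise.} Condition on the data, the past and the current minibatch. The summands in $G_j^W$ are independent. Each of their coordinates is bounded by $2K(|\hat\xi_j(x_i)|+|W_j^\top z_i|)$, so its sub-Gaussian norm is $\precsim1+|\hat\xi_j(x_i)|$. The same holds for $G_j^V$. By Lemma \ref{l1}, the conditional means are
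\begin{equation}\label{means}
P_b\big[\hat\xi_j\nabla_u\bar H-\nabla^2_{uu}\bar H\,W_j\big],\qquad
P_b\big[\hat\xi_j\nabla_v\bar H-\nabla^2_{vv}\bar H\,V_j\big],
\end{equation}
where $\bar H$ is evaluated at $(Wx,Vx,y)$. Apply Hoeffding's inequality and take a union bound over coordinates, columns and iterations. On (\ref{mom}), and outside an event of probability $\alpha/3$, all deviations from (\ref{means}) are $\precsim\sqrt{\kappa/n_b}$.

\emph{Step 3. Replacing $P_b$ by $P$, uniformly over states.} Let $M$ be $W$ stacked on $V$, so that $\|M\|_{2,1}\le2R$. Every coordinate of an integrand in (\ref{means}) is a combination of at most $r+1$ functions $\mu(x)\varphi_\vartheta(Mx,y)$, with coefficients bounded by $R$. Here $\mu\in\{1,\hat\xi_1,\ldots,\hat\xi_p\}$, and $\varphi_\vartheta$ is, up to sign, a first or second partial derivative of $\bar H$. By Lemma \ref{l1}, $\varphi_\vartheta$ is bounded by some $K_1\precsim1$ and is $K_1$-Lipschitz in its first argument.

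Fix $\mu$, $\vartheta$, the derivative and its sign, and set
\[
Z=\sup_{\|M\|_{2,1}\le2R}(P_b-P)\big[\mu(x)\varphi_\vartheta(Mx,y)\big].
\]
By continuity, the supremum can be restricted to a countable set. The contraction inequality of \citet{maurer} states that, if real functions $a_i$ and vector functions $A_i$ on a countable set satisfy $|a_i(M)-a_i(M')|\le|A_i(M)-A_i(M')|$, then
\[
\bbE\sup_M\sum_i\sigma_ia_i(M)\le\sqrt2\,\bbE\sup_M\sum_i\varsigma_i^\top A_i(M).
\]
Here the $\sigma_i$ and the coordinates of the $\varsigma_i$ are independent random signs. Symmetrize, and apply this inequality with $A_i(M)=K_1\mu(x_i)Mx_i$. We obtain
\[
\bbE Z\le\frac{4\sqrt2K_1R}{n_b}\,\bbE\max_{l\le p}\Big|\sum_i\varsigma_i\,\mu(x_i)x_i^{[l]}\Big|\precsim\sqrt{\kappa/n_b}.
\]
The last bound follows from Bernstein's inequality for the $2rp$ coordinate sums. Their terms are centered and have sub-exponential norm $\precsim1$, and $\kappa\le n_b$.

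Replacing observation $i$ by $(x_i',y_i')$ changes $Z$ by at most $K_1(|\mu(x_i)|+|\mu(x_i')|)/n_b$. The $i$-th increment of the Doob martingale of $Z$ is thus bounded by $K_1(|\mu(x_i)|+P|\mu|)/n_b$. It is conditionally centered and has conditional sub-Gaussian norm $\precsim1/n_b$. Multiplying the conditional moment generating functions shows that, for every $t>0$, $Z-\bbE Z\precsim\sqrt{t/n_b}$ with probability at least $1-e^{-t}$.

Choose a net in $\Theta$ with mesh $1/(n_b\Lambda)$ in the maximum norm and at most $(2n_b\Lambda^2+1)^d$ points. Take a union bound over the net, the choices of $\mu$, the derivatives, their signs and the minibatches. Outside an event of probability $\alpha/3$, all the resulting suprema satisfy
\[
Z\precsim\sqrt{\{\kappa+d\log(n_b\Lambda)\}/n_b}.
\]
By Condition \ref{C2} and Lemma \ref{l1}, moving $\vartheta$ to its nearest net point changes the integrand by $\precsim|\mu(x)|(1+|Mx|)/n_b$. Since $|Mx|\le\sum_l|M_l||x^{[l]}|$, the Cauchy--Schwarz inequality and (\ref{mom}) show that this change has $P_b$-mean and $P$-mean $\precsim1/n_b$. The bound therefore holds for all states.

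\emph{Step 4. Replacing $\hat\xi$ by $\xi$.} Since $|\nabla\bar H|\le2K$, this changes the pair of population means by at most $2K\delta$. The result is $(\Gamma_j^W,\Gamma_j^V)$. Adding the errors from Steps 2--4 proves the lemma, provided that $c$ in (\ref{eps}) is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\emph{Step 1. The identity (\ref{skew}).} Define
\[
B=\bbE\nabla^2_{uv}\bar F(WX,VX)=\bbE[\nabla_uF(u,v)\,z'^\top].
\]
For unit vectors $a$ and $b$, $|a^\top Bb|\le K\,\bbE|b^\top z'|\le K$. Lemma \ref{l2} and the chain rule give
\[
\bbE[\xi_j\nabla_u\bar F]=\bbE[\nabla^2_{uu}\bar F]W_j+BV_j,\qquad
\bbE[\xi_j\nabla_v\bar F]=B^\top W_j+\bbE[\nabla^2_{vv}\bar F]V_j .
\]
Lemma \ref{l1} gives
\[
\bbE[\nabla_uF\;W_j^\top z]=\bbE[\nabla^2_{uu}\bar F]W_j,\qquad
\bbE[\nabla_vF\;V_j^\top z']=\bbE[\nabla^2_{vv}\bar F]V_j .
\]
On subtracting, $F$ contributes $BV_j$ to $\Gamma_j^W$ and $B^\top W_j$ to $\Gamma_j^V$. The term $-f_\phi(v,Y)$ contributes $0$ and $-D_j$. This proves (\ref{skew}). Along the path,
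\[
\tfrac12\tfrac{d}{dt}e_j^2=-W_j^\top BV_j+V_j^\top B^\top W_j-V_j^\top D_j=-V_j^\top D_j .
\]

\emph{Step 2. Part (i).} If $j\notin S$, there is a version $P(dy\mid x)$ of the conditional law that is free of $x^{[j]}$. Apply Lemma \ref{l2} to the coordinates of
\[
\varphi(x)=\int\nabla_v\bar f_\phi(Vx,y)\,P(dy\mid x).
\]
They are bounded and have bounded continuous derivatives in $x^{[j]}$. We obtain $\bbE[\xi_j\nabla_v\bar f_\phi]=\bbE[\nabla^2_{vv}\bar f_\phi]V_j$. By Lemma \ref{l1}, the right side equals $\bbE[\nabla_vf_\phi\;V_j^\top z']$. Hence $D_j=0$.

\emph{Step 3. Part (ii).} Let $j\in S$. Consider matrices $V$ whose first row is $w^\top$ and whose other rows vanish. Here $w$ is supported on $S$, $\|w\|_1\le R$ and $w_j\neq0$. Put
\[
\beta=\xi_j(X)-w_jz'^{[1]},\qquad Q=a_0(w^\top X+z'^{[1]})+a^\top Y,\qquad a_0\ne0 .
\]
For the discriminators in Condition \ref{C4}, $V_j^\top D_j$ is a nonzero multiple, of either sign, of $\bbE[\beta\,\one\{Q>-b\}]$. Suppose that (ii) fails. Then this expectation is zero for all $w$, $a_0$, $a$ and $b$.

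The finite signed measure $\bbE[\beta\,\one\{Q\in\cdot\}]$ vanishes on all half-lines and is therefore zero. Thus $\bbE[\beta e^{iQ}]=0$. Integrating out $z'^{[1]}$ and writing $t=a_0w$ gives
\begin{equation}\label{four}
\bbE\big[e^{it^\top X}m_a(X^S)\{\xi_j(X)-it_j\}\big]=0,\qquad m_a(X^S)=\bbE[e^{ia^\top Y}\mid X].
\end{equation}
This holds for all $t$ supported on $S$ with $t_j\ne0$, and by continuity also for $t_j=0$.

Let $\pi_S$ be the density of $X^S$. Let $\pi_S'$ be the integral of $\partial_j\pi$ over the coordinates outside $S$. Then $\pi_S'$ is integrable and is the weak derivative of $\pi_S$ in direction $j$. Equation (\ref{four}) reads
\[
\int e^{it^\top x}m_a\pi_S'\,dx^S=-it_j\int e^{it^\top x}m_a\pi_S\,dx^S .
\]
By uniqueness of Fourier transforms, $m_a\pi_S$ has weak derivative $m_a\pi_S'$ in direction $j$. On almost every line in that direction, $m_a\pi_S$ and $\pi_S$ therefore have absolutely continuous versions with these derivatives. Since $\pi$ is continuous and positive, $\pi_S$ is locally bounded away from zero. The quotient rule shows that $m_a$ is almost everywhere constant on such a line.

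This holds for all rational $a$, so the conditional law of $Y$ is free of $x^{[j]}$. That contradicts $j\in S$. \qed

\subsection{Proof of Theorem \ref{t2}}

Work on the event of Lemma \ref{l3}. Fix an iteration and an index $k\notin S$. Write
\[
\omega=(W_k,V_k),\qquad \tilde\omega=(W_k-\eta G_k^W,\ V_k+\eta G_k^V),\qquad
\mathcal J=\begin{pmatrix}0&-B\\B^\top&0\end{pmatrix}.
\]
By Theorem \ref{t1}(i), $|\tilde\omega-\omega-\eta\mathcal J\omega|\le\eta\epsilon$. The matrix $\mathcal J$ is skew-symmetric and has norm at most $K$, so $|\omega+\eta\mathcal J\omega|^2\le(1+\eta^2K^2)|\omega|^2$. Since $|\omega|\le\sqrt2R$,
\begin{equation}\label{step}
|\tilde\omega|\le|\omega|+\eta(\epsilon+\eta K^2R).
\end{equation}

(i) The right side of (\ref{step}) is at most $|\omega|+\eta\lambda/2$. After line 3 of the algorithm, $e_k$ is the distance from $\tilde\omega$ to the product of two centered balls of radius $\eta\lambda$ in $\bbR^r$. This product contains the centered ball of radius $\eta\lambda$ in $\bbR^{2r}$. The new value of $e_k$ is therefore at most
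\[
(|\tilde\omega|-\eta\lambda)_+\le(|\omega|-\eta\lambda/2)_+ .
\]
Hence $k$ is not flagged. Rescaling cannot increase $e_k$. As $e_k^0\le2R$, iterating the bound gives $e_k^t=0$ for $t\ge t_0$.

(ii) The right side of (\ref{step}) is now at most $|\omega|+2\eta\epsilon$. Thus
\[
|\tilde\omega|^2\le|\omega|^2+8R\eta\epsilon+4\eta^2\epsilon^2\le|\omega|^2+10R\eta\epsilon .
\]
Every vector $w$ satisfies $|\mathcal S_a(w)|^2+2a|\mathcal S_a(w)|\le|w|^2$, and rescaling can only reduce column norms. Therefore
\[
(e_k^{t+1})^2+2\eta\lambda|W_k^{t+1}|\le(e_k^t)^2+10R\eta\epsilon .
\]
Sum over $t$, use $(e_k^0)^2\le2R^2$, and divide by $2\eta\lambda N$. \qed

\subsection{Proof of Proposition \ref{p1}}

For a feasible $\varphi$ in (\ref{sm}), Lemma \ref{l2} gives $P[\varphi^2-2\partial_j\varphi]=P(\varphi-\xi_j)^2-P\xi_j^2$. Let $P_{n_1}$ be the empirical measure of $\mathcal A_1$. Since $\xi_j$ is feasible,
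\[
P(\hat\xi_j-\xi_j)^2\le2R^2\max_{l,l'}|(P_{n_1}-P)\chi_l\chi_{l'}|+4R\max_{k,l}|(P_{n_1}-P)\partial_k\chi_l| .
\]
By Bernstein's inequality and a union bound, with probability at least $1-\alpha$ the right side is at most $R^{2c}\sqrt{\log(mp/\alpha)/n_1}$. The Cauchy--Schwarz inequality gives the bound on $\delta$. The triangle inequality gives $\|\hat\xi_j(X)\|_{\psi_2}\le R^2$. \qed

\subsection{Proof of Corollary \ref{c1}}

Fix $j\in S$. There is a Lipschitz function $\varphi$ with $|\varphi|\le1$ such that
\[
\chi(X^S)=\bbE[\varphi(Y)\mid X^S]-\bbE[\varphi(Y)\mid X^{S\setminus\{j\}}]
\]
has $\nu_j=\bbE\chi^2>0$. Then $\bbE[\chi\varphi(Y)]=\nu_j$. If $Y'$ is the output of a generator that uses only predictors in $S\setminus\{j\}$, then $\bbE[\chi\varphi(Y')]=0$.

Choose a bounded Lipschitz function $\tilde\chi$ of $x^S$ with $\bbE|\chi-\tilde\chi|\le\nu_j/4$. The expectations of $\tilde\chi(X^S)\varphi(Y)$ and $\tilde\chi(X^S)\varphi(Y')$ differ by at least $\nu_j/2$. Let $L_j$ be the Lipschitz constant of $(x,y)\mapsto\tilde\chi(x^S)\varphi(y)$. Then $\mathcal W_1(P_{X,Y'},P_{X,Y})\ge\nu_j/(2L_j)$.

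Set $\gamma_0=\min_{j\in S}\nu_j/(2L_j)$. For $t\ge t_0$ we have $\hat S_t\subseteq S$, and a proper inclusion would force $\mathcal W_1(P_t,P_{X,Y})\ge\gamma_0$. \qed

\subsection{Proof of Theorem \ref{t3}}

Work on the event of Lemma \ref{l3}. Fix $j\in S$ and put $a_j=\bbE[\psi(Y)\xi_j(X)]$. A subscript $(0)$ selects the rows belonging to $v_{(0)}$.

When $|v|<\tau$, the gradient of (\ref{proj}) in $v_{(0)}$ is $\psi(y)$. Otherwise it differs from $\psi(y)$ by a vector of norm at most one. Also, $\bbE[\psi(Y)V_j^\top z']=0$. Hence, at every state,
\[
|D_{j,(0)}-a_j|\le\bbE\big[\one\{|v|\ge\tau\}\,|\xi_j-V_j^\top z'|\big]
\le\delta+\frac1\tau\bbE\big[|v|\,|\hat\xi_j-V_j^\top z'|\big]\le\delta+\frac{4R^3}{\tau}.
\]
The last step uses $\|v\|_{L^2}\le R^2+\sqrt r\le2R^2$ and $\|\hat\xi_j-V_j^\top z'\|_{L^2}\le2R$.

Let $V^+$ be the value after line 3. The map $\mathcal S_{\eta\lambda}$ moves a vector by at most $\eta\lambda$. Moreover, $\delta\le\epsilon\le\lambda/4$, so $\lambda+\epsilon+\delta+4R^3/\tau\le\gamma/2$. By (\ref{skew}),
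\begin{equation}\label{drift}
|V_{j,(0)}^+-V_{j,(0)}+\eta a_j|\le\eta\,(K|W_j|+\gamma/2).
\end{equation}

Suppose that $e_j^t=0$. Since $|a_j|\ge\gamma$, (\ref{drift}) implies $V_j^+\ne0$. Rescaling preserves nonzero columns, so $j\in\hat A_{t+1}$. Thus $S\subseteq\hat A_t\cup\hat A_{t+1}$ for every $t$. Theorem \ref{t2}(i) gives the reverse inclusion for $t\ge t_0$.

Over $L$ iterations without rescaling of $V$, the increments in (\ref{drift}) telescope. We obtain
\[
L\eta\gamma\le2R+\eta K\sum_t|W_j^t|+L\eta\gamma/2 .
\]
For $L\ge8R/(\eta\gamma)$, this gives $L^{-1}\sum_t|W_j^t|\ge\gamma/(4K)$. \qed

\subsection{Proof of Theorem \ref{t4}}

Lemma \ref{l3} allows restarts. On its event, the one-step argument for Theorem \ref{t2}(i) shows that no unimportant predictor is flagged.

Fix $j\in S$. Choose a state as in the definition of $\ell$, and let $J_j\subseteq S$ be the support of its matrix $V$. For $V$ supported on $J_j$, formula (\ref{D}) becomes
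\[
D_j=-\iint\big\{\nabla_v\bar f_\phi(Vx,y)\,\pi_S'(x^S)+\nabla^2_{vv}\bar f_\phi(Vx,y)V_j\,\pi_S(x^S)\big\}\,P(dy\mid x^S)\,dx^S,
\]
with $\pi_S'$ as in the proof of Theorem \ref{t1}. This involves the data distribution only through the fixed law of $(X^S,Y)$. It is continuous in $(V,\phi)$, by Lemma \ref{l1} and dominated convergence.

There are therefore constants $\gamma_j,\rho_j>0$, independent of $n$ and $p$, such that a random start with $J=J_j$ satisfies $-V_j^\top D_j\ge\gamma_j$ with conditional probability at least $\rho_j$. Also, $\Pr(J=J_j)\ge p^{-\ell}(1-1/p)^p\ge p^{-\ell}/4$. The probability that none of the $N_0$ starts satisfies the inequality is at most $\exp\{-N_0\rho_j/(4p^\ell)\}$, which tends to zero.

Consider a start that satisfies it. Define $\omega\neq0$ and $\tilde\omega$ for column $j$ as in the proof of Theorem \ref{t2}. By (\ref{skew}) and Lemma \ref{l3},
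\[
|\tilde\omega|\ge\frac{\omega^\top\tilde\omega}{|\omega|}\ge|\omega|+\eta\Big(\frac{\gamma_j}{2R}-\epsilon\Big).
\]
The two shrinkage maps reduce the norm by at most $\sqrt2\,\eta\lambda$, and $\epsilon\le\lambda/4$. Thus $j$ is flagged in the first iteration as soon as $\lambda<\gamma_j/(4R)$, which holds for large $n$. A union bound over the fixed set $S$ completes the proof. \qed

\subsection{Proof of Proposition \ref{p2}}

By conditional independence, the law of $Y$ given $X$ is determined by the conditional laws of $T$ and $C$. These depend only on the predictors in $S_T\cup S_C$, which proves the first inclusion.

For the second, write $\tilde T=\min(T,C)$ and $\Delta=\one\{T\le C\}$. Positivity allows the censoring probability to be cancelled in
\[
\frac{\Pr(\tilde T\in dt,\ \Delta=1\mid X)}{\Pr(\tilde T\ge t\mid X)}
=\frac{\Pr(C\ge t\mid X)\Pr(T\in dt\mid X)}{\Pr(C\ge t\mid X)\Pr(T\ge t\mid X)}
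\]
wherever $\Pr(T\ge t\mid X)>0$. The conditional cumulative hazard of $T$, and hence its conditional law, is thus determined by the law of $Y$ given $X$. The latter depends only on $X^S$, so $S_T\subseteq S$. \qed

\end{document}
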